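# On the Number of Reflections Needed to Trap Symmetrically Orthogonalized Bounded Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**—Total output range minimization over unitary matrices is a Bounded Component Analysis (BCA) method for separating uncorrelated complex sources. Erdogan showed that, for equal source ranges, a finite family of Householder reflections contains no spurious local minimum. This paper extends that result to arbitrary ranges and any number of reflections. It is shown that a local minimum which differs from a perfect separator by $r\ge1$ reflections leaves at most $r^2+2r-1$ sources unseparated, and is itself a perfect separator if $r=1$. The quadratic order is optimal: for equal ranges and every sufficiently large $r$, there is a sharp local minimum of this kind with at least $cr^2$ unseparated sources, where $c>0$ is an absolute constant. These minima attract the idealized symmetrically orthogonalized algorithm when it starts near them and uses small diminishing steps.

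**Index Terms**—Bounded component analysis, Householder reflections, local minima, tight frames.

## I. INTRODUCTION

Boundedness of sources is a useful side information in Blind Source Separation. Pham obtained a range based contrast from order statistics in [2], and Vrins et al. used the range to extract sources one at a time in [3]. Cruces showed in [4] that, for bounded sources, independence can be relaxed to a condition on the joint support. The resulting framework is Bounded Component Analysis (BCA).

In [1], Erdogan studied the minimization of the total output range over unitary separators. He proved that the global minima are the perfect separators. He also classified the stationary points $I-2vv^H$ for which the nonzero entries of $v$ have equal magnitudes and quantized phases, assuming equal source ranges [1, Theorem 2]. None of these points is a spurious local minimum.

Some related criteria have no spurious local optima at all. This holds for the criteria without an orthogonality constraint in [5], [6], and for $\ell_4$-norm maximization over real orthogonal matrices [7], [8]. These results do not cover the total range, which is a weighted entrywise $\ell_1$ norm on the unitary group. For the real $\ell_1$ norm, Banica et al. characterized the local maxima in [9]. Frerix and Bruna showed in [10] that local minima along a Givens rotation have a zero entry, and conjectured that spurious local minima exist.

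In this article, we determine how far the Householder classification of [1] extends. Let $m^*(r)$ be the largest number of sources left unseparated by a local minimum lying within $r$ reflections of a perfect separator, over all dimensions and all source ranges. The main result is

$$2^{-61}r^2\;\le\; m^*(r)\;\le\; r^2+2r-1. \tag{1}$$

The upper bound holds for every $r\ge1$. The lower bound holds for all sufficiently large $r$, already for equal ranges. The case $r=1$ of the analysis removes the restrictions on $v$ and on the ranges from [1, Theorem 2], and corrects one of its cases.

Section II describes the separation setup. Section III introduces the cost function and the algorithm. Section IV presents the convergence analysis results, and Section V is the conclusion. The two main proofs are in the Appendix.

*Notation:* The imaginary unit is $\jmath$, and $|z|_1=|\mathrm{Re}\,z|+|\mathrm{Im}\,z|$. The operator $\mathrm{sign}$ acts entrywise with $\mathrm{sign}(0)=0$, and $\mathrm{sign}_c(A)=\mathrm{sign}(\mathrm{Re}\,A)+\jmath\,\mathrm{sign}(\mathrm{Im}\,A)$. The $l$th column of $A$ is $A_{:,l}$, and $\|A\|$ is its Frobenius norm.

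## II. UNCORRELATED SOURCE SEPARATION SETUP

We use the model of [1]. There are $p$ bounded, zero mean complex sources, and the following assumptions hold:

- **A1.** Their $2p$ real and imaginary components are uncorrelated and have unit variance.
- **A2.** The convex hull of the joint support of these components is a product of intervals.
- **A3.** The mixing is memoryless, noiseless and of full column rank.

After whitening, a unitary separator is applied. Therefore, the overall mapping $G$ from the sources to the outputs is a $p\times p$ unitary matrix.

Let $w_l>0$ be the sum of the ranges of the real and imaginary components of source $l$, and let $W=\mathrm{diag}(w_1,\dots,w_p)$. For equal ranges, $W$ is a multiple of $I$. The set $\mathcal P$ of *perfect separators* consists of the unitary matrices with entries in $\{0,\pm1,\pm\jmath\}$.

## III. TOTAL RANGE MINIMIZATION AND REFLECTION ORDER

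As shown in [1], the sum of the ranges of the real and imaginary output components is

$$J(G)=\sum_{i,l}w_l\,|G_{il}|_1, \tag{2}$$

and its set of global minima is $\mathcal P$. All extrema in this article are relative to the unitary group. Note that $J(\Pi G)=J(G)$ for $\Pi\in\mathcal P$.

We define the *reflection order* of $G$ as

$$\rho(G)=\min_{\Pi\in\mathcal P}\ \mathrm{rank}(G-\Pi).$$

By the spectral theorem, this is the least number of complex reflections $I-(1-e^{\jmath\theta})vv^H$, $\|v\|=1$, that turn a perfect separator into $G$. In particular, a product of $r$ Householder matrices has order at most $r$. The number of *unseparated sources*, $m(G)$, is the number of columns of $G$ with more than one nonzero entry.

### A. Adaptive Algorithm

For sufficiently rich data, the algorithm is idealized in [1] as

$$G^{(k+1)}=\mathcal M\big(G^{(k)}-\mu_k\,\mathrm{sign}_c(G^{(k)})\,W\big), \tag{3}$$

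where $\mu_k>0$ is the step size and $\mathcal M$ returns the unitary polar factor. Following [1], we call $G$ *stationary* if

$$\Lambda(G)=G^H\mathrm{sign}_c(G)\,W$$

is Hermitian. A *saddle* is a stationary point which is neither a local minimum nor a local maximum. A local minimum $G_*$ is *sharp* if, for some $\eta>0$, we have $J(G)\ge J(G_*)+\eta\|G-G_*\|$ for all unitary $G$ near $G_*$.

## IV. CONVERGENCE ANALYSIS RESULTS

The first theorem provides the classification, and the upper bound in (1).

**Theorem 1:** Let the source ranges be arbitrary, let $r\ge1$, and let $G$ be unitary with $\rho(G)\le r$. Suppose that either $m(G)\ge r^2+2r$, or $r=1$ and $G\notin\mathcal P$. Then:

- *Local Minima:* $G$ is not a local minimum.
- *Local Maxima:* $G$ is a local maximum if and only if every entry has nonzero real and imaginary parts and $\Lambda(G)$ is Hermitian positive semidefinite.
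- *Saddle:* In all other cases, $G$ is a saddle if it is stationary.

*Proof:* See Appendix A.

A Hermitian matrix has a real diagonal, so it fails the condition for a local maximum. This gives the following result for all Householder matrices.

**Corollary 1:** Let the ranges be arbitrary, and let $v$ be any unit vector, with $K$ nonzero entries. The matrix $I-2vv^H$ is a global minimum if $K=1$, or if $K=2$ and the ratio of the two nonzero entries is in $\{\pm1,\pm\jmath\}$. Otherwise it is neither a local minimum nor a local maximum.

*Proof:* The listed cases are exactly those in which $I-2vv^H\in\mathcal P$. Theorem 1 covers the others. ∎

The case $K=p=4$ is listed as a global maximum in [1, Theorem 2]. That point maximizes $\sum|G_{il}|$, but it is a saddle of (2). Indeed, multiplying it by $e^{\jmath\theta}$ multiplies its cost by $|\cos\theta|+|\sin\theta|$.

For an example with more reflections, assume equal ranges and $r\ge4$. Let $N$ have the $2r(r-1)$ rows $e_a^T+\jmath^se_b^T$, where $1\le a<b\le r$ and $0\le s\le3$. Then $G=I-NN^H/(2r-2)$ is unitary and $\mathrm{sign}_c(G)=3I-NN^H$. Hence $G$ is stationary, and it is a saddle by Theorem 1.

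To construct local minima, we call a real orthogonal matrix $G$ *rigid* if $X=0$ is the only real matrix that satisfies $G^TX+X^TG=0$ and vanishes wherever $G$ vanishes.

**Lemma 1:** A real, rigid stationary point $G$ is a sharp local minimum on the unitary group.

*Proof:* For small complex $X$, the difference $J(G+X)-J(G)$ equals

$$h(X)=\mathrm{tr}\big(\Lambda(G)^TG^T\mathrm{Re}\,X\big)+\sum_{G_{il}=0}w_l|\mathrm{Re}\,X_{il}|+\sum_{i,l}w_l|\mathrm{Im}\,X_{il}|.$$

If $X$ is tangent to the unitary group at $G$, then $G^T\mathrm{Re}\,X$ is antisymmetric, so the trace vanishes. By rigidity, $h$ is positive on the compact set of unit tangent vectors.

The function $h$ is continuous and positively homogeneous. As a unitary $G'$ tends to $G$, the directions $(G'-G)/\|G'-G\|$ accumulate only at unit tangent vectors. The claim follows. ∎

As an illustration, take the classical weighing matrix of order seven in the form $G_{xy}=c_{x+y}/2$, where $x,y\in\mathbb Z_7$ and $(c_0,\dots,c_6)=(-1,1,1,0,1,0,0)$. It is symmetric and orthogonal with trace $1$, so $\rho(G)\le3$. It is stationary for all ranges, since $\Lambda(G)=2W$.

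To check rigidity, write $X_{x,s-x}=z_s(x)G_{x,s-x}$. For $s\in\{1,2,4\}$, the linearized orthogonality of rows $x,x+s$ and of columns $-x,s-x$ gives $z_s(x)=z_s(x+s)$ and $z_0(x)=z_{2s}(x+s)$. So all $z_s(x)$ are equal, and the row norm conditions make them zero. Hence three reflections can produce a spurious local minimum.

The next theorem shows that the quadratic threshold in Theorem 1 has the correct order.

**Theorem 2:** Assume equal source ranges. For every sufficiently large $r$, there are $p\ge2^{-61}r^2$ and a real matrix $V$, with $p$ rows and at most $r$ orthonormal columns, such that

$$G=I-2VV^T$$

is a stationary point and a sharp local minimum with $m(G)=p$.

*Proof:* See Appendix B.

In these examples, the fraction of each output's power that comes from a single source tends to $1$, while $J(G)/\min J$ tends to $21$. Therefore, no fixed Signal to Interference Ratio at the outputs excludes spurious minima in all dimensions.

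Finally, such minima trap the algorithm. The argument is a standard one for sharp minima (see, for example, [12]).

**Proposition 1:** Let $G_*$ be a sharp local minimum, and let $L=\sqrt2\,p\max_l w_l$. There is an $\epsilon>0$ such that (3) converges to $G_*$ whenever

$$\sum_k\mu_k=\infty,\qquad \|G^{(0)}-G_*\|^2+2L^2\sum_k\mu_k^2\le\epsilon^2 .$$

*Proof:* Choose $\epsilon\le\min(\eta/L,1/2)$ so that the sharpness inequality holds within distance $\epsilon$. Then $\mu_kL<1/2$. Let $\delta_k=\|G^{(k)}-G_*\|$, and assume $\delta_k\le\epsilon$.

The matrix $\mathrm{sign}_c(G^{(k)})W$ is a subgradient of the convex function (2), with norm at most $L$. So the argument $Y$ of $\mathcal M$ in (3) satisfies

$$\|Y-G_*\|^2\le\delta_k^2-2\mu_k\eta\delta_k+\mu_k^2L^2 .$$

Write $Y=G^{(k+1)}S$, where $S\succeq(1-\mu_kL)I$, and let $R=(G^{(k+1)})^HG_*$. Then

$$\|Y-G_*\|^2-\|Y-G^{(k+1)}\|^2=\mathrm{tr}\big(S(I-R)(I-R)^H\big)\ge(1-\mu_kL)\delta_{k+1}^2 .$$

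Since $L\delta_k\le\eta$, these inequalities give $\delta_{k+1}^2\le\delta_k^2-\mu_k\eta\delta_k+2\mu_k^2L^2$. By induction, all iterates stay within distance $\epsilon$. Moreover, $\delta_k$ converges and $\sum\mu_k\delta_k<\infty$, so the limit is zero. ∎

## V. CONCLUSION

For the total range cost, the largest number of sources left unseparated by a local minimum of reflection order at most $r$ is $\Theta(r^2)$. This holds both for arbitrary and for equal source ranges. One reflection never yields a spurious local minimum, whereas three can. The case of two reflections is not decided here, beyond the bound of seven unseparated sources. The constant in the lower bound has not been optimized, and the best constant remains open.

## APPENDIX

### A. Proof of Theorem 1

*Local Minima:* After left multiplication by a perfect separator, we can write

$$E=G-I=VCV^H.$$

Here $V$ has at most $r$ orthonormal columns, and $C$ is diagonal with nonzero entries of the form $e^{\jmath\theta}-1$. Let $\mathcal A$ index the nonzero rows of $V$, so that $m(G)\le|\mathcal A|$. The hypotheses leave two cases.

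**Case 1: $|\mathcal A|\ge r^2+2r$.** We rescale the rows of $V$. The same perturbation is used to bound the number of outcomes of extremal quantum measurements [11].

Let $\mathcal K=\{i:\mathrm{Re}\,G_{ii}=0\}\subseteq\mathcal A$. The numbers $-\mathrm{Re}\,E_{ii}$ are positive on $\mathcal A$, equal $1$ on $\mathcal K$, and have sum $-\mathrm{Re}\,\mathrm{tr}\,C\le2r$. Since $|\mathcal A|>2r$, it follows that $|\mathcal K|\le2r-1$. Thus $|\mathcal A\setminus\mathcal K|>r^2$.

The Hermitian matrices of size $r$ form a real space of dimension $r^2$. Hence there is a nonzero real $Y=\mathrm{diag}(y_i)$, supported on $\mathcal A\setminus\mathcal K$, with $V^HYV=0$. For small real $\tau$, the columns of $(I+\tau Y)^{1/2}V$ are orthonormal. Therefore,

$$G_\tau=I+(I+\tau Y)^{1/2}E\,(I+\tau Y)^{1/2}$$

is unitary.

The $i$th diagonal entry of $G_\tau$ has imaginary part $(1+\tau y_i)\mathrm{Im}\,G_{ii}$. Its real part is affine in $\tau$, and is either constant or nonzero at $\tau=0$. So the diagonal contributes an affine function to $J(G_\tau)$ near $0$. The off-diagonal entries are multiplied by $\sqrt{(1+\tau y_i)(1+\tau y_l)}$. Consequently, $J(G_\tau)$ is smooth near $0$, and

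$$\frac{d^2}{d\tau^2}J(G_\tau)\Big|_{\tau=0}=-\frac14\sum_{i\ne l}w_l|G_{il}|_1(y_i-y_l)^2. \tag{4}$$

If (4) were zero, then $YE=EY$, and so $E^HEY=E^HYE=0$. This gives $EY=0$ and hence $YV=0$, which is impossible for a nonzero $Y$ supported on $\mathcal A$. So (4) is negative, and $G$ is not a local minimum.

**Case 2: $r=1$, $|\mathcal A|\le2$ and $G\notin\mathcal P$.** It suffices to perturb the block indexed by $\mathcal A$. Call a nonzero entry *axial* if it is real or purely imaginary. The cost of a nonzero, non-axial entry is locally strictly concave in its phase.

- If the block has one nonzero entry per row, then one of these entries is non-axial. We rotate its phase.
- Otherwise the block has four nonzero entries $g_{il}$. With their magnitudes fixed, unitarity is equivalent to $g_{11}\bar g_{12}\bar g_{21}g_{22}$ being real and negative. So if one entry is non-axial, a second one is too. We rotate their phases by $\tau$ and $\pm\tau$, preserving this product.
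- If all four entries are axial, we multiply rows and columns by powers of $\jmath$, which preserves $J$. The block becomes $\begin{pmatrix}\cos\theta&\sin\theta\\ \sin\theta&-\cos\theta\end{pmatrix}$ with $0<\theta<\pi/2$. Its cost is proportional to $\cos\theta+\sin\theta$, and we vary $\theta$.

In each case $J$ is strictly concave along a unitary curve through $G$, so $G$ is not a local minimum.

*Local Maxima:* This part adapts [9] and applies to every unitary $G$. Suppose that the real or imaginary part of $G_{il}$ vanishes. Correspondingly, $u=e_i$ or $u=\jmath e_i$ is tangent to the unit sphere at $G_{:,l}$. So $AG_{:,l}=u$ for some skew-Hermitian $A$. By the convexity of each term in (2),

$$J(e^{\tau A}G)+J(e^{-\tau A}G)\ge2J(G)+2w_l|\tau|-O(\tau^2),$$

and $G$ is not a local maximum.

If no such part vanishes, then $J(GU)=\mathrm{Re}\,\mathrm{tr}(\Lambda^HU)$ for unitary $U$ near $I$, where $\Lambda=\Lambda(G)$. At a local maximum, the first order condition makes $\Lambda$ Hermitian. The choices $U=I+(e^{\jmath\tau}-1)uu^H$, $\|u\|=1$, then give $\Lambda\succeq0$. Conversely, $\Lambda\succeq0$ implies $\mathrm{Re}\,\mathrm{tr}(\Lambda U)\le\mathrm{tr}\,\Lambda$.

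The statement on saddles follows from the definition. ∎

### B. Proof of Theorem 2

We construct a sparse matrix $N$ with entries $0,\pm1$ and orthogonal columns, and prove that the associated reflection is rigid. Prescribing the cyclotomic classes of differences is an idea of Wilson [13]. The connectivity arguments are those of voltage graphs [14], and the signs follow the pattern of the sink function in [15].

We use three known facts.

- **F1.** Let $M$ be a subgroup of index $\omega$ in $\mathbb F_q^*$, let $C_1,\dots,C_h$ be cosets of $M$, and let $z_1,\dots,z_h\in\mathbb F_q$ be distinct. The number of $x$ with $x-z_i\in C_i$ for all $i$ is $q/\omega^h+O(\sqrt q)$, with a constant depending only on $h$. This is the standard consequence of Weil's character sum bound [16, Theorem 5.41].
- **F2.** If a sum of $h$ complex $n$th roots of unity is zero, then $h$ is a nonnegative integer combination of the prime divisors of $n$ [17].
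- **F3.** A reduced residue class contains infinitely many primes, and the ratio of consecutive ones tends to $1$. This follows from the prime number theorem for arithmetic progressions.

#### 1) Types and classes

The elements of $\mathcal T=\mathbb F_2^{33}$ are called *types*. Choose $s_{ij}=s_{ji}\in\mathcal T$, for $1\le i<j\le10$, such that:

- **T1.** For any three indices, the $24$ vectors $s_{ij}$ having a subscript among them are linearly independent.
- **T2.** The $36$ vectors $s_{1i}+s_{ij}+s_{j1}$, $2\le i<j\le10$, span $\mathcal T$.

A uniformly random choice fails with probability at most $120\cdot2^{24-33}+2^{33-36}<1$, so such vectors exist.

Let $H_i$ be the span of the nine vectors $s_{ij}$, $j\ne i$. This basis identifies $H_i$ with the $9$-cube and defines the *weight* of its elements. The ten *classes* of a type $t$ are $\kappa_i(t)=(i,t+H_i)$.

By T1, $H_i\cap H_j=\{0,s_{ij}\}$. So distinct types share at most two classes, and the only types having both $\kappa_i(t)$ and $\kappa_j(t)$ are $t$ and $t+s_{ij}$. Two distinct classes of a common type are called *linked*. There are $90\cdot2^{32}$ ordered linked pairs. The *type graph* joins each $t$ to all $t+s_{ij}$.

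#### 2) Field parameters

Let $\omega=2^{39}$, and let $Q\ge10!$ be a constant to be fixed below. Take a large prime $q$ with

$$q\equiv1+\omega\pmod{2\omega},\qquad q\equiv2\pmod\ell\ \text{ for all odd primes }\ell\le Q. \tag{5}$$

The subgroup $M\subset\mathbb F_q^*$ of index $\omega$ has odd order, and every odd prime divisor of $q-1$ exceeds $Q$. Since $-1\notin M$ and $90\cdot2^{32}<\omega$, we can assign distinct cosets $C(\kappa,\kappa')$ of $M$ to the ordered linked pairs, with $C(\kappa',\kappa)=-C(\kappa,\kappa')$.

Given vectors $\alpha^t\in\mathbb F_q^{10}$, $t\in\mathcal T$, define the *gain* of the step from $t$ to $t'=t+s_{ij}$ as $(\alpha^t_j-\alpha^t_i)/(\alpha^{t'}_j-\alpha^{t'}_i)$. The gain of a walk is the product of the gains of its steps. We require:

- **P1.** $\alpha_j^t-\alpha_i^t\in C(\kappa_i(t),\kappa_j(t))$ for all $t$ and $i\ne j$. In particular, all gains lie in $M$.
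- **P2.** The gains of any two vertex-disjoint simple cycles of the type graph generate $M$.
- **P3.** For all $t$ and $i\ne j$, the ratios of the eight numbers $\lambda_l=(\alpha_l^t-\alpha_i^t)/(\alpha_l^t-\alpha_j^t)$, $l\ne i,j$, generate a group containing $M$.

To see that this is possible, draw all $\alpha_i^t$ independently and uniformly. By F1, the probability of P1 tends to $\omega^{-45\cdot2^{33}}$ as $q\to\infty$. This limit does not depend on $Q$.

A subgroup of $\mathbb F_q^*$ which does not contain $M$ consists of $\ell$th powers, for some prime $\ell>Q$ dividing $q-1$. Consider two disjoint cycles, and pick a type $t$ on each. The two cycle edges at $t$ have different index pairs, so some coordinate of $\alpha^t$ occurs exactly once in the gain of that cycle.

Condition on all coordinates except the two so selected. Unless P1 is already violated, each gain is an injective function of its own selected coordinate and does not depend on the other. So the probability that P1 holds and both gains are $\ell$th powers is at most $\ell^{-2}$. The same bound applies in P3 to two ratios $\lambda_l/\lambda_h$ and $\lambda_{l'}/\lambda_h$, using the coordinates $\alpha_l^t$ and $\alpha_{l'}^t$.

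The number of requirements in P2 and P3 is an absolute constant, and $\sum_{\ell>Q}\ell^{-2}\le1/Q$. Therefore, for a sufficiently large fixed $Q$, conditions P1–P3 can be met for all sufficiently large primes satisfying (5).

#### 3) The stationary point

A *point* is a pair $(\kappa,z)$, consisting of a class and a label $z\in\mathbb F_q$. A *block* is a triple $e=(t,u,y)\in\mathcal T\times\mathbb F_q\times M$. It contains the ten points

$$a_i=(\kappa_i(t),\,u+\alpha_i^ty),\qquad i=1,\dots,10 .$$

Let $\chi_i$ be a character of $\mathcal T$ with $\chi_i(s_{ij})=-1$ for $j>i$ and $\chi_i(s_{ij})=1$ for $j<i$. The matrix $N$ has its rows indexed by blocks and its columns by points. We set $N_{ea_i}=\chi_i(t)$, and all other entries are zero.

Two distinct points are *adjacent* if they lie in a common block. The following properties hold.

- **D1.** Each point lies in $d=2^9|M|$ blocks. Distinct blocks share at most two points, and at most one if they have the same type.
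- **D2.** Points $a=(\kappa,z)$ and $b=(\kappa',z')$ are adjacent exactly when $\kappa,\kappa'$ are linked and $z'-z\in C(\kappa,\kappa')$. They then lie in exactly two blocks, $e=(t,u,y)$ and $f=(t+s_{ij},u',y')$. The ratio $y'/y$ is the gain of this step, and
$$N_{ea}N_{eb}+N_{fa}N_{fb}=0. \tag{6}$$
- **D3.** For large $q$, two distinct points have at most $9d/\omega$ common neighbors.

D1 and D2 follow from the definitions, P1, and $\chi_i(s_{ij})\chi_j(s_{ij})=-1$. For D3, points with equal labels have no common neighbor, because the assigned cosets are distinct. If the labels differ, F1 gives at most $2|M|/\omega$ common neighbors in each of the $9\cdot2^8$ classes linked to the class of the first point.

By D1 and (6), $N^TN=dI$. We set

$$V=N/\sqrt d,\qquad P=VV^T,\qquad G=I-2P .$$

The diagonal entries of $G$ equal $1-20/d>0$. For $e\ne f$, the entry $(NN^T)_{ef}$ is $\pm1$ if the two blocks share exactly one point, and is zero otherwise. Hence $\mathrm{sign}(G)=11I-NN^T$. This matrix commutes with $G$, so $G$ is stationary for equal ranges.

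Every column of $G$ has $10(d-10)$ nonzero off-diagonal entries, of magnitude $2/d$. Thus $m(G)=p$ and $J(G)/\min J=21-220/d$.

There are $p=2^{-6}q(q-1)$ blocks and $r_q=10\cdot2^{24}q$ points. So $p/r_q^2\to2^{-54}/100>2^{-61}$. Given a large $r$, we take the largest prime satisfying (5) with $r_q\le r$. Then F3 gives $p\ge2^{-61}r^2$. By Lemma 1, it remains to prove that $G$ is rigid.

#### 4) The blocks meeting a given block

Let $a$ be a point of class $\kappa_i(t)$. Its *link* is the graph whose vertices are the blocks through $a$. For each neighbor $b$ of $a$, an edge joins the two blocks containing $a$ and $b$.

The vertices of the link correspond to pairs $(x,y)\in H_i\times M$, where $t+x$ is the type. By D2, an edge moves $x$ along an edge of the cube and multiplies $y$ by the gain. The subgraphs of the cube induced by the weights in $[2,9]$, and by the weights in $[2,7]$, are connected. Each contains two disjoint cycles. By P2, *the part of the link over either subgraph is connected*.

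Let $e\ni a$ have type $t$. A block through $a$ is *far from $e$* if its $x$ has weight at least $2$. Such a block meets $e$ only at $a$.

- **D4.** Suppose that the two blocks $f,f'$ containing $a$ and $b$ are both far from $e$. Then $b$ is neither equal nor adjacent to any point of $e\setminus\{a\}$. In particular, $f$ and $f'$ are the only blocks through $b$ that meet $e$.

Indeed, let $f,f'$ have types $t+x$ and $t+x+s_{il}$, so that $b$ has class $\kappa_l(t+x)$. If D4 failed, some type would have both this class and a class $\kappa_j(t)$ with $j\ne i$. Then $x\in H_i\cap(H_j+H_l)$, which is the span of $s_{ij}$ and $s_{il}$ by T1. So $x$ or $x+s_{il}$ would have weight at most $1$, a contradiction.

**Lemma 2:** If a real vector $c$ is supported on the blocks meeting $e$, and $N^Tc=0$, then $c$ is a multiple of column $e$ of $dI-NN^T$.

*Proof:* Let $e$ have type $t$ and points $a_1,\dots,a_{10}$.

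*Far blocks.* By D4 and (6), $c_fN_{fa_i}$ has the same value at both ends of every link edge between far blocks through $a_i$. By connectivity, it is a constant $\gamma_i$ on these blocks. Set

$$c'=c-\sum_i\gamma_iN_{:,a_i}.$$

This vector is supported on blocks that meet $e$ and have type $t$ or some type $t+s_{ij}$. Moreover, $N^Tc'$ vanishes at all points outside $e$.

We use the following parametrization. Suppose $f_0=(t',u_0,y_0)$ contains $a_i$, and write $\alpha=\alpha^{t'}$. The other blocks of type $t'$ through $a_i$ are

$$(t',\,u_0-\alpha_i\sigma,\,y_0+\sigma),\qquad \sigma\ne0,\quad y_0+\sigma\in M.$$

The $l$th label of this block exceeds that of $f_0$ by $(\alpha_l-\alpha_i)\sigma$. Let $\phi_i(\sigma)$ be its coefficient in $c'$, and extend $\phi_i$ by zero to $\mathbb F_q^*$. The support of $\phi_i$ has fewer than $|M|$ elements.

*Type $t'=t+s_{ij}$.* Blocks of this type can meet $e$ only at $a_i$ or $a_j$. Let $f_0$ be the one containing both. For $l\ne i,j$, T1 shows that $t'$ is the only type among $t$ and the types $t+s_{i'j'}$ which has the class $\kappa_l(t')$. The equations $(N^Tc')_b=0$ for points $b$ of this class therefore read

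$$c'_{f_0}=0,\qquad \phi_i(\sigma)+\phi_j(\lambda_l\sigma)=0\quad(\sigma\ne0),$$

with $\lambda_l$ as in P3 for the type $t'$. So $\phi_j$ is invariant under the ratios of the $\lambda_l$, and hence under $M$. Its support is smaller than a coset of $M$. Therefore $\phi_j=0$, and then $\phi_i=0$.

*Type $t$.* Take $f_0=e$. The equations for the class $\kappa_l(t)$ now give

$$\sum_{i\ne l}\phi_i\big(\sigma/(\alpha_l-\alpha_i)\big)=0\qquad(\sigma\ne0).$$

For a character $\psi$ of $\mathbb F_q^*$, let $\hat\phi_i=\sum_\sigma\psi(\sigma)\phi_i(\sigma)$. We obtain

$$\sum_{i\ne l}\psi(\alpha_l-\alpha_i)\,\hat\phi_i=0,\qquad l=1,\dots,10 .$$

The determinant of this system is a sum of $(q-1)$th roots of unity, one for each of the $1334961$ derangements of ten objects. This number is odd, and smaller than every odd prime divisor of $q-1$. By F2, the determinant is nonzero. As $\psi$ was arbitrary, all $\phi_i$ vanish.

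So $c'$ is supported on $e$ alone. The equation $(N^Tc)_{a_i}=0$ gives $\gamma_i=-c'_eN_{ea_i}/d$, which proves the lemma. ∎

#### 5) Rigidity

Let $X$ be real, satisfy $GX+X^TG=0$, and vanish wherever $G$ vanishes. Its symmetric and antisymmetric parts, $X^+$ and $X^-$, also vanish there. With respect to the two eigenspaces of $G$, the matrix $GX^++X^+G$ is block diagonal, while $GX^--X^-G$ has zero diagonal blocks. Their sum is zero, so both vanish:

$$PX^+P=0,\qquad (I-P)X^+(I-P)=0,\qquad X^-P=PX^-. \tag{7}$$

Let $\mathcal Z$ be the space of real matrices of the form $Z_{ea}=z_{ea}N_{ea}$.

**The symmetric part.** Choose $Z\in\mathcal Z$ to minimize the norm of $R=X^+-ZN^T-NZ^T$. The normal equations give $(RN)_{ea}=0$ for $a\in e$. Also, $R_{ef}=0$ for disjoint blocks, and $(I-P)R(I-P)=0$.

If $b\notin e$, at most $20$ blocks through $b$ meet $e$. By the Cauchy–Schwarz inequality,

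$$\|RN\|^2\le20\sum_{e,b}\sum_{f\ni b}R_{ef}^2=200\|R\|^2 .$$

On the other hand,

$$\|R\|^2=\|RP\|^2+\|PR(I-P)\|^2\le2\|RP\|^2=\frac2d\|RN\|^2 .$$

Since $d>400$, we get $R=0$. The first equation in (7) now gives $N^TZ+Z^TN=0$.

Suppose $e\cap f=\{a,b\}$. By (6), entry $(a,b)$ of the last identity gives $z_{ea}+z_{eb}=z_{fa}+z_{fb}$, and $X^+_{ef}=0$ gives $z_{ea}+z_{fa}=z_{eb}+z_{fb}$. Adding these, and using also the diagonal entries of $N^TZ+Z^TN$, we obtain

$$z_{ea}=z_{fb}\ \text{ whenever } e\cap f=\{a,b\},\qquad\quad \sum_{e\ni a}z_{ea}=0\ \text{ for all } a. \tag{8}$$

Suppose that (8) has a nonzero real solution. Its coefficients are integers, so it has a nonzero solution over $\mathbb F_q$. The translation $T$, which adds $1$ to every label and to every $u$, acts on these solutions. Over $\mathbb F_q$ we have $(T-I)^q=T^q-I=0$. Hence some nonzero solution is fixed by $T$.

The value of this solution at the $i$th point of $(t,u,y)$ depends only on $(t,i,y)$. By (8), it is unchanged by the move

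$$(t,i,y)\longmapsto(t+s_{ij},\,j,\,gy),$$

where $g$ is the gain of the step. By T2, these moves connect all pairs $(t,i)$. The index sequence $1,2,3,1,2,3,1$ returns to its starting pair and traces a $6$-cycle in the type graph. Two translates of this cycle can be chosen disjoint. So, by P2, the moves connect all triples $(t,i,y)$.

The solution is therefore a constant $z$, and $dz=0$ in $\mathbb F_q$. Since $q\nmid d$, we get $z=0$, a contradiction. Hence $Z=0$ and $X^+=0$.

**The antisymmetric part.** By (7), there is a matrix $B$ with

$$X^-N=NB. \tag{9}$$

We first show that $B_{ab}=0$ for distinct, nonadjacent $a,b$. Fix $b$, and let $\mathcal U$ consist of $b$ and its neighbors. Let $\beta$ be $B_{:,b}$ with its entries in $\mathcal U$ replaced by zero.

A block $e$ disjoint from $\mathcal U$ meets no block through $b$, so (9) gives $(N\beta)_e=0$. By D2 and D3, a point outside $\mathcal U$ lies in at most $18d/\omega$ blocks meeting $\mathcal U$. The Cauchy–Schwarz inequality yields

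$$d\|\beta\|^2=\|N\beta\|^2\le\frac{180\,d}{\omega}\|\beta\|^2,$$

so $\beta=0$.

Next we show that $B=Z^TN$ for some $Z\in\mathcal Z$. Fix a point $a$. For each edge $\{f,f'\}$ of its link, with corresponding neighbor $b$, consider the equation

$$\zeta_fN_{fb}+\zeta_{f'}N_{f'b}=B_{ab}. \tag{10}$$

Let $e\ni a$. By D4 and the vanishing just proved, entry $(e,b)$ of (9) shows that $\zeta_f=N_{ea}X^-_{ef}$ satisfies (10) on all edges between blocks far from $e$.

Taking $e$ over the cube vertices of weights $0$ and $9$ gives solutions over the weights $[2,9]$ and $[0,7]$, respectively. On the connected part over $[2,7]$, their difference is a multiple of $N_{:,a}$, by (6). Adding such a multiple preserves (10), so the two solutions can be made to agree there. Every edge of the cube lies in one of the two weight ranges. Hence (10) has a solution on the whole link.

By adding a further multiple of $N_{:,a}$, we also arrange that $\sum_f\zeta_fN_{fa}=B_{aa}$. Taking this solution as the column $Z_{:,a}$, for every $a$, gives $B=Z^TN$.

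Now $(X^--NZ^T)N=0$, and row $e$ of $X^--NZ^T$ is supported on the blocks meeting $e$. By Lemma 2, there is a diagonal matrix $\Delta$ with

$$X^-=NZ^T+\Delta(dI-NN^T).$$

With $Z'=Z-\Delta N\in\mathcal Z$, the antisymmetry of $X^-$ becomes

$$2d\Delta+NZ'^T+Z'N^T=0 .$$

Thus $z'_{ea}+z'_{fa}=0$ whenever $e\cap f=\{a\}$. Any block through $a$, together with two others of the same type through $a$, gives three blocks that pairwise meet only at $a$. Their three equations force $z'_{ea}=0$. So $Z'=0$, and then $\Delta=0$, $Z=0$ and $X^-=0$.

We conclude that $G$ is rigid, which completes the proof. ∎
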